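# Risk Sensitive Investment Is Not a Prediction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

If an investor cannot influence the market and pays no transaction costs, she maximizes her expected return by predicting the next price. We ask whether prediction also suffices for the risk sensitive $Q$-function of Neuneier and Mihatsch with parameter $\kappa\in(0,1)$. It does not, and we determine how much is lost. For long horizons the smallest worst case loss per step is $\kappa$ times the largest absolute return, even if the forecast contains the joint law of all future returns. The *risk neutral* rule attains this minimum, while applying the investor's own $\kappa$ to the forecast raises the factor to $2\kappa/(1+\kappa^2)$. For relative performance the ranking is reversed. In a market with $n$ states the $\kappa$-rule secures the fraction $((1-\kappa)/(1+\kappa))^{2(n-2)}$ of the optimal value, and no rule based on the next return secures more. Independently of $n$, it obeys a power law whose exponent no forecast can improve.

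## 1 WHY A CAUTIOUS INVESTOR MAY BUY A BAD STOCK

Risk sensitive $Q$-learning weights negative temporal differences by $1+\kappa$ and positive ones by $1-\kappa$ (Neuneier & Mihatsch, 1999). Its authors apply it to an investor who chooses between cash and one stock. They observe that she buys less often as $\kappa$ grows. They also remark that only the transaction costs make the task sequential, since without them a prediction of the next price would do.

The remark is correct for $\kappa=0$. For $\kappa>0$, consider a stock at price $3/2$. With probability $2/5$ it rises to $2$ and stays there. Otherwise it falls to $1$ and moves to $2$ one step later. The first return has negative mean, so a risk neutral investor waits.

Now let the discount factor be $\gamma\ge 2/3$. Waiting yields $0$ after a rise and $\gamma$ after a fall. Buying yields $1/3$ and $\gamma-1/3$. In both cases the rise is the worse outcome and is overweighted. Hence the investor buys exactly if $2(1+\kappa)>3(1-\kappa)$, that is, if $\kappa>1/5$. She accepts an unfavorable bet because it insures her against missing the rebound. How much can this effect be worth, and how should one act if only a forecast is available?

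The qualitative phenomena are known in economics. The example is a case of intertemporal hedging (Merton, 1973). Mossin (1968) studied which utility functions permit myopic investment, and Benartzi & Thaler (1995) studied loss averse investors who evaluate returns over short periods. The criterion used here is a recursive form of disappointment aversion (Gul, 1991; see Beggs, 2022, for the link between learning rules and recursive preferences). Such agents prefer to receive news all at once (Dillenberger, 2010, and Andries & Haddad, 2020), and one of our constructions rests on this fact. In reinforcement learning the criterion is now called the dynamic expectile, and recent work develops algorithms for it (Luo & Delage, 2026). We know of no earlier worst case bounds on what prediction achieves under this criterion.

In contrast to these works, we compare the optimal policy with every rule that acts on a forecast, uniformly over all finite markets. Section 2 defines the problem. Section 3 states the results and proves the guarantees. Section 4 constructs artificial markets which show that they are sharp.

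## 2 RISK SENSITIVE INVESTMENT WITHOUT TRANSACTION COSTS

A *market* is a finite Markov chain with transition probabilities $p_{ij}$ and prices $s_i\in[1,2]$. Different states may have the same price, so a state can carry news. The return of the stock is $r_{ij}=s_j/s_i-1$, and we write $r_i=(r_{ij})_j$. The action $u\in\{0,1\}$ means cash or stock. It earns $ur_{ij}$ and has no effect on the chain. Throughout, $0<\kappa<1$, $0<\gamma<1$, and

$$R:=\frac{1+\kappa}{1-\kappa},\qquad K:=R^2 .$$

For $-1<\lambda<1$ let $\mathcal X^\lambda(x):=x-\lambda|x|$. The *expectile* $e_i^\lambda(z)$ of a vector $z$ is the root of the decreasing function $e\mapsto\sum_jp_{ij}\mathcal X^\lambda(z_j-e)$. It is nonincreasing in $\lambda$, and $e_i^\lambda(-z)=-e_i^{-\lambda}(z)$. With the realized return inside the temporal difference, the optimality equation of risk sensitive $Q$-learning reads

$$Q_\kappa(i,u)=e_i^\kappa(ur_i+\gamma V_\kappa),\qquad V_\kappa(i)=\max_uQ_\kappa(i,u).\tag{1}$$

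Let $\pi_\kappa$ be the greedy policy, with ties resolved in favor of cash. The value of a policy $\pi$ under the same criterion solves $V^\pi(i)=e_i^\kappa(\pi(i)r_i+\gamma V^\pi)$.

We use the dual form of the expectile (Bellini et al., 2014). Let $\mathcal P_i$ be the set of probability vectors $q$ with $q_j\propto p_{ij}w_j$ for weights $w_j\in[1-\kappa,1+\kappa]$. Since $\mathcal X^\kappa(x)$ is the minimum of $wx$ over such weights,

$$e_i^\kappa(z)=\min_{q\in\mathcal P_i}q\cdot z,\qquad e_i^{-\kappa}(z)=\max_{q\in\mathcal P_i}q\cdot z.\tag{2}$$

Every $q\in\mathcal P_i$ satisfies $q_j\le Rp_{ij}$. For $q,q'\in\mathcal P_i$, the ratios $q_j/q'_j$ on their common support lie in an interval of the form $[\ell,K\ell]$.

By (2), the operators defining $V_\kappa$ and $V^\pi$ are monotone $\gamma$-contractions in the maximum norm. Thus the solutions are unique, $V^\pi\le V^{\pi_\kappa}=V_\kappa$, and $V_\kappa\ge0$. Call a transition matrix $A$ with rows $A_i\in\mathcal P_i$ a *distortion*. As in robust dynamic programming (Iyengar, 2005),

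$$V^\pi(i)=\min_AE_A\Big\{\sum_{k\ge0}\gamma^k\pi(i_k)\,r_{i_ki_{k+1}}\ \Big|\ i_0=i\Big\}.\tag{3}$$

Indeed, monotonicity gives "$\le$" for every $A$. The rows that attain (2) at the fixed point give equality for all $i$ at once.

The *forecast* in state $i$ is the joint law of all future returns given $i_0=i$. A *forecast rule* $\nu$ maps forecasts to $\{0,1\}$ and thereby defines a policy in every market. It may depend on $\kappa$ and $\gamma$. It is a *one-step rule* if it uses only the law of the next return. The natural examples are

$$\mu_\lambda:\quad\text{buy if and only if }\ m_\lambda(i):=e_i^\lambda(r_i)>0 .$$

Here $\mu_0$ is the risk neutral rule, and $\mu_\kappa$ applies the investor's own risk attitude to the next return. A rule is *safe* if $V^\nu\ge0$ in every market, so that it is never worse than holding cash forever.

## 3 PERFORMANCE OF FORECAST RULES

We first determine what the next return reveals about the optimal decision.

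**Lemma 1 (Range of the Advantage)** *In every state,*

$$m_\kappa(i)\le Q_\kappa(i,1)-Q_\kappa(i,0)\le m_{-\kappa}(i).$$

*Proof.* If $q$ attains the minimum (2) for $Q_\kappa(i,1)$, then $Q_\kappa(i,1)\ge q\cdot r_i+Q_\kappa(i,0)$. If $q$ attains it for $Q_\kappa(i,0)$, then $Q_\kappa(i,1)\le q\cdot r_i+Q_\kappa(i,0)$. Now apply (2) to $r_i$. ∎

We will use three consequences.

1. The policy $\pi_\kappa$ buys wherever $\mu_\kappa$ buys, and only where the risk seeking rule $\mu_{-\kappa}$ buys. Planning can only make the investor bolder. The example of section 1 attains the upper bound.

2. The gap $V_\kappa(i)-Q_\kappa(i,u)$ is at most $\max\{m_{-\kappa}(i),0\}$ for cash and at most $\max\{-m_\kappa(i),0\}$ for the stock.

3. Let $D$ be the set of states where $\pi_\kappa$ and $\mu_\kappa$ differ. On $D$ we have $m_\kappa\le0<m_{-\kappa}$, so the price can move in both directions. This excludes the states of highest and lowest price. Hence $|D|\le n-2$ in a market with $n\ge2$ states.

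Our first theorem concerns the absolute loss. Let $L_\gamma(\nu)$ be the supremum of

$$(1-\gamma)\big(V_\kappa(i)-V^\nu(i)\big)/\rho$$

over all $\rho>0$, all markets whose possible returns satisfy $|r_{ij}|\le\rho$, and all states.

**Theorem 2** *(a) For all $\gamma$ and all $-1<\lambda<1$,*

$$L_\gamma(\mu_\lambda)\le\frac{\kappa+|\lambda|}{1+\kappa|\lambda|}.\tag{4}$$

*(b) Equality holds in (4) in the limit $\gamma\to1$. Moreover, with the infimum taken over all forecast rules,*

$$\lim_{\gamma\to1}\ \inf_\nu L_\gamma(\nu)=\kappa .$$

Thus a patient investor who has only a forecast minimizes her worst case loss by ignoring her risk aversion, although the loss is measured by her own risk averse criterion. Nothing in the forecast beyond the mean of the next return improves this guarantee. For small $\kappa$ the rule $\mu_\kappa$ loses almost twice as much.

*Proof of (a).* Scale the returns so that $\rho=1$, and let $t$ be the right side of (4). The function $\mathcal X^{-\kappa}(x-t)$ is convex, and $\frac{1-\kappa^2}{1+\kappa|\lambda|}\mathcal X^{|\lambda|}(x)$ is concave. They agree at $x=\pm1$, so the first is at most the second on $[-1,1]$. Taking expectations gives

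$$e_i^{|\lambda|}(z)\le0\ \Longrightarrow\ e_i^{-\kappa}(z)\le t\qquad\text{for }|z|\le1 .$$

If $\mu_\lambda$ holds cash, this applies to $z=r_i$ and yields $m_{-\kappa}(i)\le t$. If it buys, this applies to $z=-r_i$ and yields $-m_\kappa(i)\le t$. By consequence 2, the operator of $\mu_\lambda$ moves $V_\kappa$ by at most $t$. Its fixed point is therefore within $t/(1-\gamma)$ of $V_\kappa$. ∎

Theorem 2 says little if $V_\kappa$ is small compared to $\rho/(1-\gamma)$. One then wants to secure a share of $V_\kappa$, and only a safe rule can do so. The rule $\mu_0$ is not safe, because it accepts an isolated bet with $m_\kappa<0<m_0$. The following lemma is the basis of our analysis of $\mu_\kappa$. Write $G_A:=(I-\gamma A)^{-1}$, and let $M>0$ be an upper bound on the possible returns in those states where $\mu_\kappa$ buys.

**Lemma 3 (Common Rewards)** *There are distortions $A,B$ whose rows agree outside $D$, and a vector $0\le f\le M$ which vanishes on $D$, such that*

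$$V^{\mu_\kappa}=G_Bf,\qquad V_\kappa\le G_Af .$$

*In particular, $\mu_\kappa$ is safe.*

*Proof.* Let $B$ attain (3) for $\mu_\kappa$, and put $f(i):=\mu_\kappa(i)\,B_i\cdot r_i$. Where $\mu_\kappa$ buys we have $0<m_\kappa(i)\le f(i)\le M$. Elsewhere, and in particular on $D$, we have $f=0$. Outside $D$ put $A_i:=B_i$. On $D$ choose $A_i$ with $A_i\cdot r_i=m_\kappa(i)\le0$. Under $A$ the expected one-step reward of $\pi_\kappa$ is at most $f$. Now use (3). ∎

So the whole gain from planning comes from a change of weights. The additional purchases earn nothing under $A$, but they shift weight towards the states in which $\mu_\kappa$ earns as well.

**Theorem 4** *(a) In every market with $n\ge2$ states and for every $\gamma$, componentwise,*

$$V^{\mu_\kappa}\ \ge\ \Big(\frac{1-\kappa}{1+\kappa}\Big)^{2(n-2)}V_\kappa .$$

*(b) Fix any $\gamma$, and suppose that $V^\nu\ge cV_\kappa$ in all markets with $n$ states. If $\nu$ is a one-step rule and $n\ge3$, then $c\le K^{-(n-2)}$. If $\nu$ is any forecast rule and $n\ge6$, then $c\le K^{-(n-5)}$.*

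The constant in (a) is therefore exact, and $\mu_\kappa$ is an optimal one-step rule. For $\kappa=0.3$ and ten states the constant is about $1/20000$.

*Proof of (a).* We use an entrywise perturbation argument in the spirit of O'Cinneide (1993). Fix a state $i$ and a transition matrix $P$. Let $T$ be the hitting time of $i$, which is zero if the chain starts there. Put

$$\phi(j):=E\Big\{\sum_{k<T}\gamma^kf(i_k)\ \Big|\ i_0=j\Big\},\qquad\psi(j):=E\{\gamma^T\mid i_0=j\}.$$

Neither function depends on row $i$ of $P$, and

$$G_Pf(j)=\phi(j)+\psi(j)\,G_Pf(i),\qquad G_Pf(i)=\frac{\sum_jP_{ij}\,(f(i)+\gamma\phi(j))}{\sum_jP_{ij}\,(1-\gamma\psi(j))}.$$

All terms are nonnegative. Replacing row $B_i$ by $A_i$ multiplies the numerator by at most $K\ell$ and the denominator by at least $\ell$. Hence $G_Pf$ grows by a factor of at most $K$. Replacing the rows in $D$ one after another gives $G_Af\le K^{|D|}G_Bf$. Lemma 3 and consequence 3 complete the proof. ∎

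For large markets we need a bound that does not involve $n$. For $\beta\ge1$ define

$$C(\beta):=\max_{0\le b\le1}\frac{1+(K^\beta-1)b}{(1+(K-1)b)^\beta}.\tag{5}$$

This is the generalized Kantorovich constant (see Furuta, 1998). The fraction is $E\xi^\beta$ for a variable $\xi$ of mean one with two values in the ratio $K$, the larger having probability $b$. By convexity, $E\xi^\beta\le C(\beta)$ for every $\xi$ of mean one with values in an interval $[\ell,K\ell]$.

The function $C$ is continuous, strictly increasing and unbounded, and $C(1)=1$. We may therefore define $\beta>1$ and $\theta>1$ by

$$\gamma\,C(\beta)=1,\qquad\theta:=\frac{\beta}{\beta-1}.$$

Finally, we normalize values as $x:=(1-\gamma)V_\kappa/M$ and $y^\nu:=(1-\gamma)V^\nu/M$.

**Theorem 5** *(a) In every market, componentwise,*

$$x^\theta\le y^{\mu_\kappa}\le x\le1.\tag{6}$$

*(b) For every safe forecast rule $\nu$, every $0<x_0<1$ and every $\varepsilon>0$, there are a market, a bound $M$ and a state with*

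$$x\ge\gamma K^{1-\beta}x_0-\varepsilon,\qquad y^\nu\le x_0^\theta .$$

*Hence no forecast rule guarantees $y^\nu\ge cx^{\theta'}$ with $c>0$ and $\theta'<\theta$.*

*(c) If $\gamma\to1$ and $\kappa^2/(1-\gamma)\to\omega\in(0,\infty)$, then*

$$\theta\to1+\omega+\sqrt{\omega^2+2\omega},\qquad\gamma K^{1-\beta}\to1 .$$

The exponent is thus exact for every $\kappa$ and $\gamma$. In the limit (c) the entire curve $y=x^\theta$ is exact. The relevant scale is $\kappa\approx\sqrt{1-\gamma}$. Far below it $\theta$ is close to one, while $\kappa\approx\frac12\sqrt{1-\gamma}$ already gives $\theta\approx2$.

*Proof of (a) and (c).* Take $A,B,f$ from Lemma 3. Put $g:=f/M$ and $z:=(1-\gamma)G_Ag$. Then $x\le z\le1$ and $z=(1-\gamma)g+\gamma Az$. We claim that

$$z^\theta\le(1-\gamma)g+\gamma Bz^\theta.\tag{7}$$

Outside $D$ the rows of $A$ and $B$ agree, so (7) follows from Jensen's inequality and $g^\theta\le g$. For $i\in D$ we have $g(i)=0$, and we change the measure by Hölder's inequality (cf. Atar et al., 2015). With $\xi_j:=A_{ij}/B_{ij}$,

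$$z(i)^\theta=\gamma^\theta\Big(\sum_jB_{ij}\xi_jz(j)\Big)^\theta\le\gamma^\theta C(\beta)^{\theta/\beta}\,B_i\cdot z^\theta=\gamma\,B_i\cdot z^\theta .$$

This proves (7). Iterating it gives $z^\theta\le(1-\gamma)G_Bg=y^{\mu_\kappa}$, and (6) follows.

For (c), the variable in (5) has variance $16\kappa^2b(1-b)+O(\kappa^3)$. Hence $C(\beta)=1+2\beta(\beta-1)\kappa^2+O(\kappa^3)$, locally uniformly in $\beta$. By monotonicity of $C$, the root $\beta$ converges to the solution greater than one of $2\omega\beta(\beta-1)=1$. In terms of $\theta$ this equation is $(\theta-1)^2=2\omega\theta$. The second limit follows because $K\to1$. ∎

## 4 ARTIFICIAL MARKETS: THE BOUNDS ARE SHARP

It remains to prove part (b) of each theorem. The first construction exploits the fact that a forecast does not say when news will arrive. We fix the law of the prices, look at the decisions of the rule, and then time the news so that these decisions are wrong.

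*Proof of Theorem 2(b).* Fix $\lambda\in(-1,1)$ and a forecast rule $\nu$. Let $N:=\lceil(1-\gamma)^{-1/3}\rceil$. All $o(1)$ terms refer to $\gamma\to1$ and are uniform in $\nu$.

*The prices.* Time is divided into $N^2$ blocks. Each block has $N$ news steps, in which the price stands still, followed by $N^2$ trading steps. For each block $N$ independent fair coins are tossed. The first block with fewer than $(\frac12+\frac\kappa4)N$ heads starts a *boom*: its trading steps and all later ones have return $+\rho$. Before the boom, the trading returns are independent, equal to $\pm\rho$, and have mean $\lambda\rho$. After the last block the price is frozen. We start at $3/2$ and take $\rho$ so small that the price stays in $[1,2]$. From now on returns are measured in units of $\rho$.

*The decisions.* A state is the history of returns and of coins shown so far. The coins of a block are shown during its news steps, either one per step or all in the first step. However this choice is made, the forecast at a trading step $k$ before the boom depends only on $k$. Let $u_k$ be the action of $\nu$ for this forecast. The extreme distorted means of a trading return are

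$$c_+=\frac{\lambda+\kappa}{1+\lambda\kappa},\qquad c_-=\frac{\lambda-\kappa}{1-\lambda\kappa}.$$

Let $\sigma$ be the policy that plays $1-u_k$ at trading steps before the boom and buys during the boom. Give it the targets $d_k:=c_+(1-u_k)$. All sums over $k$ below run over trading steps.

*The news.* Call a block before the boom *bad* if the summed returns of $\sigma$ in this block fall short of the summed targets by more than $N^{3/2}$. In a block that follows a bad one, the coins are shown all at once. In every other block they are shown one by one. This defines the market.

*The value of $\sigma$.* By Hoeffding's inequality, $N$ fair coins fail to start the boom with probability at most $e^{-\kappa^2N/8}$. If they are shown at once, a distortion multiplies this probability by at most $R$. So under every distortion there is at most one bad block, with probability $1-o(1)$. Every other block misses its target by at most $N^{3/2}$, which is $o(1)$ per step.

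Since $(1-\gamma)N^2\to0$, a single block has normalized discounted weight $o(1)$, and $\gamma^k$ varies by a factor $1+o(1)$ within a block. Therefore (3) gives, at the start state,

$$(1-\gamma)V_\kappa\ge(1-\gamma)V^\sigma\ge(1-\gamma)\sum_k\gamma^kc_+(1-u_k)-o(1).$$

*The value of $\nu$.* Choose a distortion in which each separately shown coin gives heads with probability $(1+\kappa)/2$. Before the boom, let the return at step $k$ have mean $c_+$ if $u_k=0$ and mean $c_-$ if $u_k=1$. By Hoeffding's inequality, a boom or a bad block ever occurs with probability at most $N^2(e^{-\kappa^2N/8}+e^{-N/2})=o(1)$. Hence (3) gives

$$(1-\gamma)V^\nu\le(1-\gamma)\sum_k\gamma^kc_-u_k+o(1).$$

Subtracting the two estimates, we obtain

$$L_\gamma(\nu)\ge(1-\gamma)\sum_k\gamma^k\big(c_+(1-u_k)-c_-u_k\big)-o(1),$$

where $(1-\gamma)\sum_k\gamma^k\to1$. For $\lambda=0$ each bracket equals $\kappa$, whatever $u_k$ is. Together with (4) for $\mu_0$, this proves the second assertion.

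The rule $\mu_\lambda$ holds cash if the mean is $\lambda$, and then loses $c_+$. It buys if the mean is slightly larger, and then loses an amount arbitrarily close to $-c_-$. The larger of $c_+$ and $-c_-$ is the right side of (4). ∎

The other two constructions repeat a hedge like that of section 1 many times. Suppose that a state has two successors. Let $a$ and $b$ be the largest and the smallest distorted probability of the first successor. Their odds differ by the factor $K$, so

$$a=\frac{Kb}{1+(K-1)b}.$$

Any $b\in(0,1)$ can be obtained by choosing the true probability suitably.

A *hedging region* is an acyclic set $H$ of such states, all with the same $a$ and $b$. We require that the first successor $i^-$ and the second successor $i^+$ of each $i\in H$ satisfy

$$s_{i^-}<s_{i^+},\qquad s_i=a\,s_{i^-}+(1-a)\,s_{i^+}+\eta\tag{8}$$

for some fixed $\eta>0$. Then $m_\kappa(i)=-\eta/s_i$, so each bet is slightly too poor to be accepted on its own. Let $\tau$ be the exit time from $H$. Let $E_a$ and $E_b$ denote expectations when $i^-$ has probability $a$ and $b$, respectively.

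A *twin* for a rule $\nu$ is a second market which contains the same hedging region, gives $\nu$ the same input at every state of $H$, and has $m_\kappa\le0$ in all states.

**Lemma 6 (Hedging Region)** *Let $V_\kappa\le v$ at all exits of $H$, where $2v\le s_{i^+}-s_{i^-}$ for all $i\in H$. Let $\nu$ be a rule whose value is nonnegative in a twin. Then, from every start state in $H$,*

$$V_\kappa\ge E_a\{\gamma^\tau V_\kappa(i_\tau)\}-\frac{\eta}{1-\gamma},\qquad V^\nu\le E_b\{\gamma^\tau V_\kappa(i_\tau)\}.$$

*Proof.* Inserting the weights $(a,1-a)$ in (2) gives

$$Q_\kappa(i,u)\le u\,m_\kappa(i)+\gamma\big(aV_\kappa(i^-)+(1-a)V_\kappa(i^+)\big).\tag{9}$$

By backward induction, $0\le V_\kappa\le v$ on $H$. The two returns at $i$ differ by at least $v$, so $i^-$ is the worse outcome for a stockholder. Thus (9) is an equality for $u=1$. Since $m_\kappa(i)\ge-\eta$, iteration gives the first claim.

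In the twin, $V_\kappa=0$ solves (1), and therefore $V^\nu\le0$. A purchase at $i\in H$ would give $V^\nu(i)\le m_\kappa(i)<0$. Hence $\nu$ holds cash on $H$, in both markets. In the original market this yields

$$V^\nu(i)\le\gamma\big(bV^\nu(i^-)+(1-b)V^\nu(i^+)\big).$$

Iterate and use $V^\nu\le V_\kappa$ at the exits. ∎

*Proof of Theorem 4(b).* State $0$ is absorbing with price $2$, and state $h+1$ has price $3/2$. Let $H=\{1,\dots,h\}$ with $i^-=i+1$ and $i^+=0$. Define the prices on $H$ backwards by (8). For small $\eta$ they lie in $(3/2,2)$, and $s_{i^+}-s_{i^-}\ge a^h/2$. We complete the market in one of two ways, using a small probability $\delta$.

For a one-step rule, let state $h+1$ move to $0$ with probability $\delta$ and stay in place otherwise. In the twin it is absorbing. Both markets have $n=h+2$ states.

For a general forecast rule, let state $h+1$ move, at constant price, to a good news state with probability $\delta$ and to a bad news state otherwise. The good news state moves to $0$. The bad news state moves to an absorbing state with price $1$. In the twin the news is uninformative: both news states move to $0$ with probability $\delta<1/2$ and to price $1$ otherwise. The forecasts on $H$ agree, and both markets have $n=h+5$ states.

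In either case $v:=V_\kappa(h+1)$ is positive, does not depend on $\eta$, and tends to zero with $\delta$. Choose $\delta$ so that $v\le a^h/4$. The assumed guarantee gives $V^\nu\ge0$ in the twin, so Lemma 6 yields

$$V_\kappa(1)\ge(\gamma a)^hv-\frac{\eta}{1-\gamma},\qquad V^\nu(1)\le(\gamma b)^hv .$$

Letting $\eta\to0$ gives $c\le(b/a)^h$. Finally, $b/a\to1/K$ as $b\to0$. ∎

*Proof of Theorem 5(b).* Let $b\in(0,1)$ attain the maximum in (5). On a binary tree, start with $X_0=x_0$. Multiply $X_k$ by $(a/b)^{\beta-1}$ after a move to $i^-$, and by $((1-a)/(1-b))^{\beta-1}$ after a move to $i^+$. Since

$$b\Big(\frac ab\Big)^\beta+(1-b)\Big(\frac{1-a}{1-b}\Big)^\beta=\frac1\gamma,$$

the process $\gamma^kX_k$ is a martingale under $E_a$, and $\gamma^kX_k^\theta$ is a martingale under $E_b$.

Cut the tree as soon as $X_k\ge1$, and at depth $T$ at the latest. The inner nodes form $H$. Call the leaves with $X_\tau\ge1$ *prize leaves*, and make the other leaves absorbing. Since $X_\tau\le K^{\beta-1}$, optional stopping gives

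$$E_a\{\gamma^\tau;\text{prize}\}\ge K^{1-\beta}(x_0-\gamma^T),\qquad E_b\{\gamma^\tau;\text{prize}\}\le x_0^\theta.\tag{10}$$

The price starts at $3/2$. It changes by $-(1-a)\Delta-\eta$ towards $i^-$ and by $a\Delta-\eta$ towards $i^+$, where $\Delta=1/(10T)$ and $\eta<\Delta$. Thus (8) holds.

At a prize leaf the price stands still for one step. Then follow $N$ independent returns, each equal to $M$ with probability $1-\delta$ and to $-M/\delta$ otherwise. Afterwards the price is frozen. In our market all $N$ returns are disclosed during the idle step, so $\mu_\kappa$ buys only before a sure return $M$. In the twin nothing is disclosed in advance. There each of these returns has negative mean, so $m_\kappa\le0$ everywhere. The forecasts on $H$ agree.

By (2), the common value $v$ of the prize leaves satisfies

$$\gamma(1-RN\delta)(1-\gamma^N)\le(1-\gamma)v/M\le1 .$$

Choose $T$ and $N$ large, and then $\delta$ small. Next choose $M$ so small that all prices lie in $[1,2]$ and $2v\le\Delta$. Finally choose $\eta/M$ small. Lemma 6 and (10) give the two asserted inequalities at the root.

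A rule with the guarantee $y^\nu\ge cx^{\theta'}$ is safe. Letting $\varepsilon\to0$ and then $x_0\to0$ shows that $\theta'\ge\theta$. ∎

## 5 CONCLUSION

Risk aversion turns investment into a sequential problem even without transaction costs, and we have determined what is lost by treating it as prediction. The risk neutral rule minimizes the worst case absolute loss for long horizons. The rule $\mu_\kappa$ secures the largest share of the optimal value among one-step rules, and the best exponent among all forecast rules.

All losses are measured by criterion (1), which can give much weight to unlikely paths. The lower bounds for general forecast rules use states that carry news besides the price. The example for one-step rules in Theorem 4 has the price as its only state variable. Two constants remain open: the minimax absolute loss at a fixed discount factor, and the best share for general forecast rules, which lies between $K^{-(n-2)}$ and $K^{-(n-5)}$.
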